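\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\pfn{p_{\mathrm{fn}}}
\newcommand\pfp{p_{\mathrm{fp}}}
\newcommand\rhoinfo{\rho_{\mathrm{info}}}
\newcommand\sens{\mathrm{sens}}
\newcommand\cov{\mathrm{cov}}
\newcommand\eps{\varepsilon}
\newcommand\tY{\widetilde Y}
\DeclareMathOperator\Prob{\mathbb P}
\DeclareMathOperator\E{\mathbb E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Ent{Ent}
\DeclareMathOperator\Poi{Poi}
\DeclareMathOperator\Li{Li}

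\title[The price of unknown prevalence]{The price of unknown prevalence
in noisy one-stage group testing with sparse overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Group testing, non-adaptive testing, unknown prevalence,
graceful degradation, multipools, dilution noise}

\begin{document}

\begin{abstract}
In one-stage group testing, the pools are fixed before the prevalence is known.
We ask how well a single pooling matrix can perform at all prevalences at once.
The coverage of a matrix is the fraction of items whose own result can be
decoded with sensitivity close to one and Type~I error close to zero.

We work in the limit of large compression ratio, with false positives and
dilution noise, and consider matrices with sparse overlaps. These include all
matrices, however irregular, in which two items share at most one pool.
In this class we determine the largest possible area under the graph of coverage
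against prevalence. Without dilution, or with false positives and sufficiently
weak dilution, this gives a complete answer: a non-increasing, right-continuous
curve can be attained if and only if its area is at most the information
theoretic threshold. With strong dilution and no false positives, the largest
area is strictly greater.

For arbitrary matrices and decoders without dilution, we also prove a sharp
non-asymptotic inequality. It bounds the corresponding area for the average
sensitivity, with a larger constant.
\end{abstract}

\maketitle

\section{Introduction}

A one-stage pooling strategy distributes $n$ samples over $t$ pools, tests the
pools simultaneously, and reports a result for every sample.
Schumacher and T\"aufer \cite{ST20} calculated the sensitivity, specificity and
error probabilities of such strategies for the multipools of \cite{Tae20} and the
decoders COMP and NCOMP. Plotted against the prevalence~$\rho$, their formulas
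show a range of good performance followed by a rapid breakdown. They discuss how
far a matrix can be run beyond its nominal range, and compare the breakdown with
the threshold $\rhoinfo$ at which the entropy of the infections reaches $t$ bits.

This raises the question which such curves are possible at all, once the matrix
may be irregular and the decoder is unrestricted. We answer it, at low prevalence,
for matrices with sparse overlaps and for guarantees that hold item by item.

\subsection{Motivation: planning for an outbreak}

Suppose that tests are noiseless and that the prevalence is known in advance.
Up to $\rhoinfo$, almost everybody can be given a reliable result.
At $2\rhoinfo$, this is still possible for half of the population, by spending
all tests on that half. The best fraction at prevalence $\rho$ is thus
asymptotically $\min\{1,\rhoinfo/\rho\}$. But every point of this hyperbola uses
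a different matrix, and a laboratory expecting an outbreak has to pick one.

An obvious compromise is \emph{triage}: split the population into groups and pool
each group separately, some for low and some for high prevalence.
Triage looks wasteful. In quiet times the pools meant for an outbreak are nearly
all negative, and in an outbreak the other pools are nearly all positive.
One might hope to do better by letting the groups share their pools.
Whether this helps turns out to depend on the noise.

\subsection{Earlier work on non-adaptive group testing}

Much is known when the prevalence is given, see the survey \cite{AJS19}.
In the linear regime, recovering all items simultaneously is too much to ask of
pooling \cite{Ald19,HKSZ24}. For sparse infections, the information theoretic
bound is attained if a vanishing fraction of errors is allowed \cite{SC16},
and spatial coupling achieves this efficiently \cite{CGHL21,CHH24}.
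Standard random matrices fail abruptly at the threshold \cite{TAS20,CGHWZ22}.
Truong, Aldridge and Scarlett \cite{TAS20} also treat the strategy of ignoring
part of the items, and ask for matrices that degrade gracefully as the number of
tests decreases. Here the tests stay fixed and the prevalence varies.
For the related task of detecting only some infected items, see \cite{Bsh26}.

Serving several channel qualities with one layered code is known as the broadcast
approach \cite{SS03}; it has been applied to an unknown set of transmitters in
\cite{MFT12}. Our upper bounds are in the spirit of the area theorems for codes
\cite{AKB04,MMU08}, whose consequences for graceful degradation are studied in
\cite{RP19}. Those theorems integrate an entropy that is monotone in the noise.
The entropy of pooled test results is not monotone in the prevalence, because a
new infection both adds information and hides other infections. Balancing these
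two effects is the main task below.

\subsection{Coverage as a statistical measure}

Following \cite{ST20}, we judge the result of an individual by its sensitivity
and by its Type~I error, the probability that a positive result is wrong.
The \emph{coverage} is the fraction of items for which both can be made good.
We let $t/n\to0$ and prove the following for matrices with sparse overlaps.
\begin{itemize}
\item For all noise parameters of \cite{ST20} that leave the tests informative,
the largest area under a coverage curve is given by a variational formula for a
single pool.
\item Without dilution, and with false positives and sufficiently weak dilution,
triage attains every attainable non-increasing, right-continuous curve.
For noiseless tests, the only constraint is that the area be at most $\rhoinfo$,
see Table~\ref{table}.
\item With strong dilution and no false positives, shared pools attain a strictly
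larger area than the information theoretic threshold.
\end{itemize}
For arbitrary matrices without dilution we obtain a bound of the same form, which
also covers the average sensitivity. In the noiseless case its constant is larger
by a factor below $2.38$.

\begin{table}[ht]
\begin{tabular}{l|cccc}
$\rho/\rhoinfo$ just below & $1/2$ & $1$ & $2$ & $3$\\ \hline
prevalence known in advance & $1$ & $1$ & $1/2$ & $1/3$\\ \hline
one group & $1$ & $1$ & $0$ & $0$\\
half of the items untested & $1/2$ & $1/2$ & $1/2$ & $0$\\
groups of $80\%$ and $20\%$ & $1$ & $1/5$ & $1/5$ & $1/5$
\end{tabular}
\medskip
\caption{Limiting coverage of three noiseless strategies with equally many tests.
Each has area $\rhoinfo$, so no matrix with sparse overlaps improves on one of
them on an interval without losing elsewhere.}\label{table}
\end{table}

Section~\ref{sec:results} fixes the notation and states the results.
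Section~\ref{sec:pool} analyses a single pool, Section~\ref{sec:bound} proves the
upper bounds, and Section~\ref{sec:matrices} constructs the matrices.

\section{Notation and results}\label{sec:results}

\subsection{Notation}

Logarithms are natural. We write $h$ for the binary entropy, $d(\cdot\|\cdot)$
for the binary relative entropy, and $H$, $I$, $D$ for entropy, mutual information
and relative entropy in general.

A pooling matrix is any $A\in\{0,1\}^{t\times n}$. Pool $i$ is the set
$\Pi_i=\{j:A_{i,j}=1\}$, of size $q_i$, and $B_j=\{i:A_{i,j}=1\}$ is the set of
pools of item~$j$. The states $X_1,\dots,X_n$ are independent Bernoulli variables
with mean~$\rho$. Given $X$, the pool results $Y_i\in\{0,1\}$ are independent and
follow the noise model used in \cite{ST20},
\begin{equation}\label{eq:noise}
 \Prob(Y_i=0\mid X)=b\,z^{(AX)_i},\qquad b:=1-\pfp,\quad z:=\pfn,
\end{equation}
with $0^0=1$. The parameters $\pfp,\pfn\in[0,1)$ are fixed. We speak of
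\emph{dilution} if $\pfn>0$.

A decoder returns results $Z_j\in\{0,1\}$ computed from $Y$. It may be randomised
and may depend on $\rho$. The matrix may not depend on $\rho$.

\begin{definition}
Item $j$ is \emph{$\eps$-reliable} at prevalence $\rho$ if some decoder satisfies
\[
 \sens_j:=\Prob(Z_j=1\mid X_j=1)\ge1-\eps
 \quad\text{and}\quad \Prob(X_j=0\mid Z_j=1)\le\eps .
\]
The \emph{coverage} $\cov_\eps(\rho)$ is the fraction of $\eps$-reliable items.
\end{definition}

We consider sequences of matrices with $t/n\to0$, and all limits refer to such a
sequence. Define $\rho_0\in(0,1/2)$ and $L$ by
\begin{equation}\label{eq:scale}
 n\,h(\rho_0)=t,\qquad L=\log(1/\rho_0),\qquad\text{so that}\quad t\sim n\rho_0L .
\end{equation}
The threshold of \cite{ST20} is then $\rhoinfo\sim\rho_0\log2$.

Multipools have constant row sums, constant column sums, and the property
\begin{enumerate}
\item[(M3)] any two items share at most one pool.
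\end{enumerate}
We drop the first two conditions and relax the third.

\begin{definition}
Let $E_j=\{j'\ne j:|B_j\cap B_{j'}|\ge2\}$. A sequence of matrices with $t/n\to0$
has \emph{sparse overlaps} if
\begin{equation}\label{eq:sparse}
 \rho_0\max_j\sum_{j'\in E_j}\kappa^{|B_j\cap B_{j'}|}\longrightarrow0
 \qquad\text{for every }\kappa\ge1 .
\end{equation}
It \emph{attains} a measurable curve $s\colon(0,\infty)\to[0,1]$ if
$\liminf\cov_\eps(x\rho_0)\ge s(x)$ for all $x>0$ and $\eps\in(0,1)$.
A curve is \emph{attainable} if some sequence with sparse overlaps attains it.
\end{definition}

Under (M3), the sets $E_j$ are empty. Condition \eqref{eq:sparse} also holds for
Reed--Solomon matrices of bounded dimension and multiplicity $m$ over a field with
$f$ elements if $m^3=O(f)$, since then $\rho_0|E_j|=O(m^3/(fL))$.

The answers are expressed through a single pool. Let $K\sim\Poi((1-\alpha)\lambda)$
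and $K'\sim\Poi(\alpha\lambda)$ be independent, and let $Y_0\in\{0,1\}$ vanish with
conditional probability $bz^{K+K'}$. Put
\[
 \psi(\lambda,\alpha)=I(K';Y_0\mid K),\qquad c(\lambda)=\psi(\lambda,1),\qquad
 C=\max_{\lambda>0}c(\lambda).
\]
Thus $\psi$ is the information in a pool with $\lambda$ expected infections when
a fraction $\alpha$ of its items is still undecoded. The information theoretic
threshold is $C\rho_0$, and $C=\log2$ for noiseless tests. Finally, let
\begin{equation}\label{eq:Gamma}
 \Gamma=\sup\sum_{v=1}^k\bigl(\psi(\lambda_v,\alpha_v)-\psi(\lambda_v,\alpha_{v-1})\bigr),
\end{equation}
where the supremum is over all $k$, all $0<\lambda_1\le\dots\le\lambda_k$ and all
$0=\alpha_0<\dots<\alpha_k=1$. The choice $k=1$ shows $\Gamma\ge C$, and we will
see that $\Gamma<\infty$.

\subsection{Results}

Our main theorem identifies $\Gamma$ as the largest area.

\begin{theorem}\label{thm:main}
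Let $\pfp,\pfn\in[0,1)$.
\begin{enumerate}[(a)]
\item Every sequence of matrices with $t/n\to0$ and sparse overlaps satisfies
\[
 \limsup\int_0^M\cov_\eps(x\rho_0)\,dx\le\frac{\Gamma}{1-\eps}
 \qquad\text{for all }M>0,\ \eps\in(0,1).
\]
In particular, $\int_0^\infty s\le\Gamma$ for every attainable curve $s$.
\item For every $\Gamma'<\Gamma$, matrices satisfying {\rm(M3)} attain a
non-increasing curve of area greater than $\Gamma'$.
\item Every non-increasing, right-continuous $s\colon(0,\infty)\to[0,1]$ with
$\int_0^\infty s\le C$ is attained by matrices satisfying {\rm(M3)}.
\end{enumerate}
\end{theorem}

The matrices in (c) implement triage, whereas in (b) the groups share their pools.
In both cases decoding takes a number of arithmetic operations linear in the size
of the incidence graph. The next theorem compares the two constants.

\begin{theorem}\label{thm:constants}
\leavevmode
\begin{enumerate}[(a)]
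\item If $\pfn=0$, then $\Gamma=C$.
\item For every $\pfp\in(0,1)$, we have $\Gamma=C$ for all sufficiently small $\pfn$.
\item If $\pfp=0$ and $\pfn$ is sufficiently close to $1$, then $\Gamma>C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:curves}
In cases {\rm(a)} and {\rm(b)} of Theorem~\ref{thm:constants}, a non-increasing,
right-continuous curve $s\colon(0,\infty)\to[0,1]$ is attained by a sequence with
sparse overlaps if and only if
\[
 \int_0^\infty s(x)\,dx\le C .
\]
\end{corollary}

\begin{remark}
The usual counting argument gives only $s(x)\le\min\{1,C/x\}$, a bound with
infinite area. For the curves of Corollary~\ref{cor:curves}, we obtain the
following sharp statements instead.

Full coverage below $(1-\delta)C$ limits the coverage at $2C$ to
$\delta/(1+\delta)$, where counting would allow $1/2$.
The curve $\theta\min\{1,C/x\}$, cut off at $RC$ with $R\ge1$, is attainable
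exactly if $\theta\le1/(1+\log R)$. This factor is the price of knowing the
prevalence only up to a factor $R$.

Finally, suppose that $\rho/\rho_0$ has a continuous distribution function
$\Omega$. Writing $s(x)=\Prob(\xi>x)$, the expected coverage is $\E\Omega(\xi)$
and the constraint is $\E\xi\le C$. The optimum is therefore the least concave
majorant of $\Omega$ evaluated at $C$, and two groups suffice to approach it.
\end{remark}

Our last result needs no assumption on the matrix and no limit.
Let $\Li_2(b)=\sum_{l\ge1}b^l/l^2$.

\begin{theorem}\label{thm:all}
Let $\pfn=0$. For every $A\in\{0,1\}^{t\times n}$ and every decoder depending
measurably on $\rho$,
\begin{equation}\label{eq:all}
 \sum_{j=1}^n\int_0^1 d\bigl(\sens_j\,\|\,\Prob(Z_j=1)\bigr)\frac{d\rho}{1-\rho}
 \le t\,\Li_2(1-\pfp).
\end{equation}
Equality holds for COMP if the pools are non-empty and partition the items.
\end{theorem}

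\begin{remark}
Let $\pfn=0$ and $t/n\to0$, and suppose that the expected number of positive
results is $O(n\rho)$, uniformly for $\rho/\rho_0$ in compact subsets of
$(0,\infty)$. By convexity of $d$, the average sensitivity
$\overline\sens=\frac1n\sum_j\sens_j$ then satisfies
\[
 \limsup\int_0^M\overline\sens(x\rho_0)\,dx\le\Li_2(1-\pfp)
 \qquad\text{for every }M .
\]
For noiseless tests, this is $\pi^2/6$ in place of $\log2$.
We do not know whether the constant $\log2$ remains valid for arbitrary matrices,
or for the average sensitivity in place of the coverage. To remove the overlap
condition by our method, one would need a continuous-time relative of Gilmer's
entropy inequality for unions of random sets \cite{Gil22}.
\end{remark}

\section{The information in a single pool}\label{sec:pool}

In this section we collect formulas for $\psi$ and prove
Theorem~\ref{thm:constants}. For $u,w\ge0$, let $K\sim\Poi(u)$ and
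$P=bz^Ke^{-(1-z)w}$, and put
\[
 \Theta(u,w)=\E h(P),\qquad \Delta(u,w)=\E d(zP\|P).
\]
Then $\psi(\lambda,\alpha)=\Theta(u,w)-\Theta(\lambda,0)$ with
$u=(1-\alpha)\lambda$ and $w=\alpha\lambda$. Differentiation gives
$\partial_u\Theta=\E[h(zP)-h(P)]$ and
$\partial_w\Theta=\E[(zP-P)h'(P)]=\partial_u\Theta+\Delta$. Hence
\begin{equation}\label{eq:psider}
\begin{aligned}
 \partial_\alpha\psi&=\lambda\Delta(u,w)=:J(\lambda,\alpha),\\
 \partial_\lambda\psi&=\partial_u\Theta(u,w)-\partial_u\Theta(\lambda,0)+\alpha\Delta(u,w),
\end{aligned}
\end{equation}
where the last term is read as zero for $\alpha=0$.
Expanding the logarithms yields $d(zp\|p)=\sum_{l\ge1}\beta_lp^l$ with
\[
 \beta_1=1-z+z\log z,\qquad \beta_l=\frac{l-1-lz+z^l}{l(l-1)}\quad(l\ge2),
 \qquad 0<\beta_l\le\frac1l .
\]
Consequently
\begin{equation}\label{eq:series}
 \Delta(u,w)=\sum_{l\ge1}\beta_lb^le^{-u(1-z^l)-wl(1-z)},\qquad
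 J(\lambda,\alpha)=\sum_{l\ge1}\beta_lb^l\lambda e^{-\lambda\phi_l(\alpha)},
\end{equation}
where $\phi_l(\alpha)=(1-\alpha)(1-z^l)+\alpha l(1-z)\ge(1-z)(1+\alpha(l-1))$.
In particular, $\Delta$ is positive and decreases in both arguments, and
$\Gamma\le\sum_l\beta_l\int_0^1d\alpha/\phi_l(\alpha)<\infty$.
We write $\Delta_\eta$ for $\Delta$ with $b$ replaced by $b_\eta=(1-\eta)b$.

Since $\psi(0,\alpha)=0$ and $\psi$ increases in $\alpha$, summation by parts turns
\eqref{eq:Gamma} into
\begin{equation}\label{eq:Gamma2}
 \Gamma=\sup\Bigl\{c(\Lambda)-\int_0^\Lambda
 (\partial_\lambda\psi)(\lambda,\alpha(\lambda))\,d\lambda\Bigr\},
\end{equation}
the supremum being over $\Lambda>0$ and non-decreasing step functions
$\alpha\colon(0,\Lambda)\to[0,1]$. Suppose that $c'$ changes sign only once and that
\begin{equation}\label{eq:criterion}
 \partial_\lambda\psi(\lambda,\alpha)\ge\min\{0,c'(\lambda)\}
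 \qquad\text{for all }\lambda>0,\ \alpha\in[0,1].
\end{equation}
Then \eqref{eq:Gamma2} gives $\Gamma\le\int_0^\infty\max\{0,c'\}=C$, so $\Gamma=C$.

To verify this for $z=0$, we use the functions
\[
 G(p)=-\log(1-p),\qquad\gamma(p)=\frac{G(p)}p,\qquad
 \chi(p)=(1-p)\gamma(p)=1-\sum_{l\ge1}\frac{p^l}{l(l+1)} .
\]
For $z=0$ we have $\Delta(u,w)=e^{-u-w}f(w)$ with the decreasing function
$f(w)=b\gamma(be^{-w})$. Thus $\psi=e^{-\lambda}\int_0^{\alpha\lambda}f$ and
\begin{equation}\label{eq:F}
 \lambda e^\lambda\,\partial_\lambda\psi(\lambda,\alpha)=F_\lambda(\alpha\lambda),
 \qquad F_\lambda(w):=wf(w)-\lambda\int_0^wf,\qquad F_\lambda(0)=0 .
\end{equation}

\begin{lemma}\label{lem:critical}
Let $z=0$. If $0<w\le\lambda$ and $F_\lambda'(w)=0$, then $F_\lambda(w)\ge0$.
The inequality is strict if $b<1$.
\end{lemma}

\begin{proof}
Put $p=be^{-w}$ and $r=p\gamma'(p)/\gamma(p)=1/\chi(p)-1>0$.
The equation $F_\lambda'(w)=0$ says that $\lambda=1-rw$. Together with
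$w\le\lambda$ and $b\le1$, it gives $w\le\bar w:=\min\{\chi(p),\log(1/p)\}$.
Moreover, $F_\lambda(w)=\lambda b\gamma(p)\Phi(w)$, where for fixed $p$
\[
 \Phi(y)=\frac y{1-ry}-\int_0^y\frac{\gamma(pe^s)}{\gamma(p)}\,ds,
 \qquad0\le y\le\bar w .
\]
The function $\varphi(p)=1/\gamma(p)=\int_0^1(1-p)^s\,ds$ is concave and
decreasing. The derivative $\Phi'(y)$ has the sign of
\[
 \sqrt{\varphi(pe^y)/\varphi(p)}-1+ry ,
\]
which is concave in $y$, vanishes at $0$, and has slope $r/2$ there.
So $\Phi$ first increases strictly from $\Phi(0)=0$ and then possibly decreases
strictly. It suffices to prove $\Phi(\bar w)\ge0$, with strict inequality if
$\bar w<\log(1/p)$. Note that $\chi(p)<\log(1/p)$ exactly if $p<1/2$.

Let $p\ge1/2$, so that $\bar w=\log(1/p)$. Put $f_1(y)=\gamma(e^{-y})$.
By the quotient rule, $\Phi(\bar w)$ has the sign of the derivative at $y=\bar w$ of
\[
 \frac{\int_0^yf_1}{yf_1(y)}=\frac{h(e^{-y})}{y\,G(e^{-y})}
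 =\varphi(e^{-y})+\varphi(1-e^{-y}).
\]
This is the ratio in Tops\o e's entropy inequality \cite{Top01}.
The function $\varphi(p)+\varphi(1-p)$ is concave and symmetric, hence
non-increasing for $p\ge1/2$. The derivative in $y$ is therefore non-negative.

Let $p<1/2$, so that $\bar w=\chi(p)=1-r\bar w$. Put $p_1=pe^{\chi(p)}$.
Since $\log x-\chi(x)$ is a primitive of $\gamma(x)/x$, we find
\begin{equation}\label{eq:endpoint}
 \gamma(p)\Phi(\bar w)=\chi(p_1)-(1-2p)\gamma(p).
\end{equation}
The concave function $\chi$ lies below its tangent at $1/2$. This tangent has the
value $\log2$ at $1/2$ and the value $3\log2-1<\log3$ at $0$.
On $[0,1/2]$ it therefore lies below the concave function $\log(3-2p)$.
Hence $p_1\le p(3-2p)=1-(1-p)(1-2p)$, and since $\chi$ decreases,
\[
 \chi(p_1)\ge\frac{(1-p)(1-2p)\bigl(G(p)+G(2p)\bigr)}{p(3-2p)} .
\]
So \eqref{eq:endpoint} is positive, because
\[
 (1-p)G(2p)-(2-p)G(p)=\sum_{l\ge3}\frac{(2^{l-1}-1)(l-2)}{l(l-1)}\,p^l>0 .\qedhere
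\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
(a) By Lemma~\ref{lem:critical}, $F_\lambda$ has no negative minimum in the
interior of $[0,\lambda]$. Thus $F_\lambda\ge\min\{0,F_\lambda(\lambda)\}$ there,
which is \eqref{eq:criterion}. Also $(e^\lambda c')'=f'-f<0$, so $c'$ changes sign
only once.

(b) Let $b<1$ and $z\le1/2$. For $\lambda\ge2$, \eqref{eq:series} gives
$\partial_\lambda J\le0$, and hence both $c'\le0$ and \eqref{eq:criterion}.
For $\lambda\in[0,2]$, the series for $J$ and its $\lambda$-derivatives converge
uniformly, so these functions are continuous in $(\lambda,\alpha,z)$.
Let $m_-$ and $m_+$ be the averages of $\partial_\lambda J(\lambda,\cdot)$ over
$[0,\alpha]$ and $[\alpha,1]$, extended continuously to $\alpha\in[0,1]$.

We claim that for $z=0$, at every point, $m_->0$ or $m_+<0$.
For $\lambda=0$ we have $m_-=\Delta(0,0)>0$. For $\lambda>0$ we have
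$\partial_\lambda J=e^{-\lambda}F_\lambda'(\alpha\lambda)$.
Suppose that $m_-\le0\le m_+$.
If $0<\alpha<1$, then $F_\lambda(\alpha\lambda)\le\min\{0,F_\lambda(\lambda)\}$.
If $\alpha=1$, then $F_\lambda(\lambda)\le0\le F'_\lambda(\lambda)$.
In both cases $F_\lambda$ has a critical point in $(0,\lambda]$ with a
non-positive value, contrary to Lemma~\ref{lem:critical}.
If $\alpha=0$, then $F'_\lambda(0)=(1-\lambda)f(0)\le0$. So $\lambda\ge1$, and
$F'_\lambda=(1-\lambda)f+wf'<0$ for $w>0$, contrary to $m_+\ge0$.

By compactness, the claim and the inequality $(e^\lambda c')'<0$ on $[0,2]$ persist
for small~$z$. Since $\partial_\lambda\psi=\alpha m_-=c'-(1-\alpha)m_+$, we obtain
\eqref{eq:criterion}, and $\Gamma=C$.

(c) Let $b=1$ and $y=1-z\to0$. With $K\sim\Poi(\lambda)$ and
$\Ent V=\E[V\log(V/\E V)]$, we have $c(\lambda)=\Ent(z^K)+\Ent(1-z^K)$.
At $\lambda=1$ this gives
\[
 \liminf\frac{c(1)}y\ge\E[K\log K]
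 \ge e^{-1}\bigl(\log2+\tfrac12\log3+\tfrac16\log4\bigr)>0.54 .
\]
Next, let $\theta=0.99\le z$ and $p=e^{-y\lambda}$. Then
$\Ent(z^K)=p\lambda\beta_1\le(1-p)y/(2\theta)$.
The variable $V=1-z^K$ has mean $1-p\le y\lambda$ and variance
$p^2(e^{\lambda y^2}-1)\le yp(1-p)$, and $V\ge\theta\E V$ if $K\ge\theta\lambda$.
Now $x\log x-x+1$ is at most $(x-1)^2/(2\theta)$ for $x\ge\theta$, and at most $1$
for $x\le\theta$. It follows that
\[
 \frac{c(\lambda)}y\le\frac1{2\theta}+\lambda\Prob(K<\theta\lambda)<0.54
\]
for all $\lambda$ above an absolute constant $\Lambda_0$.
So for small $y$, a maximiser $\lambda^*$ of $c$ lies in $(0,\Lambda_0]$.

On the other hand, uniformly on $(0,\Lambda_0+1]$,
\[
 \frac{J(\lambda,1)}y=\frac{\lambda\,d(zp\|p)}y\longrightarrow
 \lambda\bigl((\lambda+1)\log(1+1/\lambda)-1\bigr)
 =\int_0^1\frac{\lambda(1-s)}{\lambda+s}\,ds ,
\]
and the limit is strictly increasing. Hence $J(\Lambda_0+1,1)>J(\lambda^*,1)$ for
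small $y$. Taking $\lambda_1=\lambda^*$, $\lambda_2=\Lambda_0+1$ and $\alpha_1$ close
to $1$ in \eqref{eq:Gamma} gives $\Gamma>c(\lambda^*)=C$.
\end{proof}

\section{Bounding the area}\label{sec:bound}

In this section we prove Theorem~\ref{thm:all} and Theorem~\ref{thm:main}(a).
For the latter, we let an observer buy the states of items at a fixed price and
follow the cheapest purchase as the prevalence grows. Almost all reliable items
are bought. The other items are too uncertain to be decoded, and this forces each
of them to add information at the rate predicted by its own pools.

It is convenient to allow multiple infections. Let $N_1,\dots,N_n$ be independent
$\Poi(\mu)$ variables. Each of the $N_j$ infections of item $j$ turns each pool in
$B_j$ positive with probability $1-z$, and each pool turns positive on its own with
probability $1-b$, all independently. Call the outcome $\tY$.
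Keeping only the first infection of each item gives the model \eqref{eq:noise}
with $X_j=\min\{N_j,1\}$ and $\rho=1-e^{-\mu}$. If $z=0$, then $\tY=Y$.

Let $\tY^{+j}$ be the outcome after one extra infection of item $j$.
For a set $U$ of items, put $N_U=(N_j)_{j\in U}$ and
\[
 \mathcal I(U,\mu)=I(N;\tY\mid N_U).
\]
For $j\notin U$, let $D_j$ be the relative entropy of the law of $(N_U,\tY^{+j})$
with respect to that of $(N_U,\tY)$.

\begin{lemma}\label{lem:derivative}
For every matrix and every $U$, we have $\mu D_j\le I(N_j;\tY\mid N_U)$ for
$j\notin U$, and
\begin{multline}\label{eq:derivative}
 \partial_\mu\mathcal I(U,\mu)=\sum_{j\notin U}D_j
 +\sum_{j=1}^n\bigl(H(\tY^{+j}\mid N_U)-H(\tY\mid N_U)\bigr)\\
 -\sum_{i=1}^tq_i\,\partial_u\Theta(q_i\mu,0).
\end{multline}
\end{lemma}

\begin{proof}
Let $W=\E[N_j\mid N_U,\tY]$. By the identity $\E[N_jg(N_j)]=\mu\E g(N_j+1)$, the
density of the first law with respect to the second is $W/\mu$.
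Any law with mean $W$ has relative entropy at least $W\log(W/\mu)-W+\mu$ with
respect to $\Poi(\mu)$. Taking expectations gives the first claim.

Now give each item its own intensity $\mu_j$. For $j\in U$, the rule
$\partial_{\mu_j}\E g(N_j)=\E[g(N_j+1)-g(N_j)]$ shows that
$\partial_{\mu_j}H(\tY\mid N_U)$ is the $j$-th entropy difference in
\eqref{eq:derivative}. For $j\notin U$, let $\pi$ and $\pi^+$ be the laws of $\tY$
and $\tY^{+j}$ given $N_U$. Then $\partial_{\mu_j}\pi=\pi^+-\pi$, so
\[
 \partial_{\mu_j}H(\pi)=-\sum(\pi^+-\pi)\log\pi=H(\pi^+)-H(\pi)+D(\pi^+\|\pi).
\]
As above, $D(\pi^+\|\pi)\le H(N_j)/\mu_j$, so we may average over $N_U$.
Finally, subtract the derivative of $H(\tY\mid N)=\sum_i\Theta(q_i\mu,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $U=\emptyset$. As $z=0$, the vector $\tY^{+j}$ has the law of $Y$ given
$X_j=1$, so $D_j\ge d(\sens_j\|\Prob(Z_j=1))$ by data processing.
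It equals one on $B_j$ and agrees with $Y$ elsewhere, so
$H(\tY^{+j})-H(Y)\ge-\sum_{i\in B_j}h(be^{-q_i\mu})$.
Since $\Theta(\lambda,0)=e^{-\lambda}h(b)$, Lemma~\ref{lem:derivative} gives
\[
 \sum_jD_j\le\partial_\mu\mathcal I(\emptyset,\mu)+\sum_iq_i\,c(q_i\mu).
\]
We integrate with respect to $d\mu=d\rho/(1-\rho)$. The function
$\mathcal I(\emptyset,\cdot)$ vanishes at $0$ and at $\infty$.
Moreover $c'+c=G(be^{-\lambda})$, so
$\int_0^\infty c=\int_0^\infty G(be^{-\lambda})\,d\lambda=\Li_2(b)$.
This proves \eqref{eq:all}. For a partition, COMP sets $Z_j=Y_i$ for $j\in\Pi_i$.
The relative entropy in \eqref{eq:all} is then $G(be^{-q_i\mu})$, and equality follows.
\end{proof}

Fix $\theta\in(0,1)$ and define
\begin{equation}\label{eq:V}
 V(\mu)=\min_U\bigl\{\mathcal I(U,\mu)+\theta L\mu|U|\bigr\}.
\end{equation}
Let $U_\mu$ be a minimiser of largest cardinality. Decodable sets of transmitters
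are found by a similar submodular minimisation in \cite{MK11}, and the next lemma
follows the monotonicity argument of Topkis \cite{Top78}.

\begin{lemma}\label{lem:nested}
If $S\cap U_\mu=\emptyset$, then
\begin{equation}\label{eq:minimal}
 I(N_S;\tY\mid N_{U_\mu})\le\theta L\mu|S| .
\end{equation}
Furthermore, $U_{\mu'}\subseteq U_\mu$ whenever $\mu<\mu'$.
\end{lemma}

\begin{proof}
For disjoint $S$ and $U$, write $I_\mu(S\mid U)=I(N_S;\tY\mid N_U)$.
This equals $\mathcal I(U,\mu)-\mathcal I(U\cup S,\mu)$, which gives
\eqref{eq:minimal}. By independence of the $N_j$, it is non-decreasing in $U$.

We show that $I_\mu(S\mid U)/\mu$ is non-increasing in $\mu$. By continuity, we may
assume $\mu/\mu'=k/k'$ with integers $k<k'$. Split the infections at intensity $\mu'$
into $k'$ independent, identically distributed layers $N^1,\dots,N^{k'}$, with
outcome $\tY'$. By the chain rule, $I_{\mu'}(S\mid U)$ is the sum of
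\[
 \iota_a=I\bigl(N^a_S;\tY'\mid N^{a+1}_S,\dots,N_S^{k'},N_U^1,\dots,N_U^{k'}\bigr),
 \qquad1\le a\le k' .
\]
By symmetry and independence, $\iota_a$ is non-increasing in $a$.
Also $\sum_{a\le k}\iota_a\le I_\mu(S\mid U)$ by data processing, because $\tY'$
arises from the outcome of the first $k$ layers by adding independent positives.
Hence $\frac k{k'}I_{\mu'}(S\mid U)\le I_\mu(S\mid U)$.

Now let $S=U_{\mu'}\setminus U_\mu$. Minimality at $\mu'$ gives
$I_{\mu'}(S\mid U_\mu\cap U_{\mu'})\ge\theta L\mu'|S|$.
The two monotonicity properties yield $I_\mu(S\mid U_\mu)\ge\theta L\mu|S|$.
So $U_\mu\cup S$ is a minimiser at $\mu$, and $S$ is empty.
\end{proof}

The following lemma is the only place where overlaps matter. Put
\[
 \alpha_i(\mu)=|\Pi_i\setminus U_\mu|/q_i,\qquad
 u_i=\mu|\Pi_i\cap U_\mu|,\qquad w_i=\mu|\Pi_i\setminus U_\mu| .
\]

\begin{lemma}\label{lem:local}
Assume \eqref{eq:sparse}, fix $M>0$ and $\eta\in(0,1/2)$, and let $U=U_\mu$.
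For all sufficiently late members of the sequence, uniformly in $j$ and in
$0<\mu\le2M\rho_0$,
\begin{align}
 H(\tY^{+j}\mid N_U)-H(\tY\mid N_U)&\ge
 \sum_{i\in B_j}\bigl(\partial_u\Theta(u_i,w_i)-o(1)\bigr),\label{eq:loss}\\
 D_j&\ge(1-2\eta)\sum_{i\in B_j}\Delta_\eta(u_i,w_i)-\sqrt L
 \quad\text{if }j\notin U.\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Write $B=B_j$ and $E=E_j\cup\{j\}$. The sets $\Pi_i\setminus E$, $i\in B$, are
pairwise disjoint. By \eqref{eq:sparse}, the event $\mathcal N=\{N_E=0\}$ has
probability $1-o(1)$.

The vector $\tY^{+j}$ agrees with $\tY$ outside $B$, and $\tY^{+j}_B$ is a randomised
function of $\tY_B$. Hence
$I(\tY_B^{+j};\tY_{B^c}\mid N_U)\le I(\tY_B;\tY_{B^c}\mid N_U)$, and the left side
of \eqref{eq:loss} is at least $H(\tY^{+j}_B\mid N_U)-H(\tY_B\mid N_U)$.
Given $N_U$ and $N_E$, the pools in $B$ are independent. So this difference is at least
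\[
 \sum_{i\in B}\bigl(H(\tY_i^{+j}\mid N_U,N_E)-H(\tY_i\mid N_U)\bigr).
\]
Removing $N_E$ from the condition changes each term by at most
$h(\Prob(\mathcal N))+\Prob(\mathcal N^c)\log2=o(1)$, and turns it into
$\partial_u\Theta(u_i,w_i)$. This proves \eqref{eq:loss}.

For \eqref{eq:gain}, let $\Lambda=\sum_{i\in B}\Delta_\eta(u_i,w_i)$.
We may assume $\Lambda\ge\sqrt L$. We build a test between the two laws in the
definition of $D_j$. First turn each pool positive with probability $\eta$, which
replaces $b$ by $b_\eta$. For $i\in B$, let $K_i$ be the number of infections in
$(\Pi_i\cap U)\setminus E$, and let
$P_i=b_\eta z^{K_i}\exp(-(1-z)\mu|\Pi_i\setminus(U\cup E)|)$. Define
\begin{equation}\label{eq:score}
 \xi_i=\begin{cases}
 z&\text{if pool $i$ is negative,}\\
 (1-zP_i)/(1-P_i)&\text{if pool $i$ is positive,}
 \end{cases}
 \qquad \Sigma=\sum_{i\in B}\log\xi_i .
\end{equation}
Note that $0\le\xi_i\le\kappa:=1/\eta$.

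Consider the law without the extra infection. Given $N_E$, the $\xi_i$ are
independent, and $\xi_i$ has mean one unless $\Pi_i$ contains an infected item of $E$.
Therefore
\[
 \E[e^\Sigma\mid N_j=0]\le\prod_{j'\in E_j}\bigl(1+\mu\kappa^{|B_j\cap B_{j'}|}\bigr)\le2 .
\]
With $\tau=(1-\eta)\Lambda$, we get $\Prob(\Sigma\ge\tau)\le\mu+2e^{-\tau}$.

Now add the extra infection and condition on $\mathcal N$. Then the $\xi_i$ are
independent likelihood ratios. Since $\Delta_\eta$ is decreasing, the mean
$\Lambda'$ of $\Sigma$ is at least $\Lambda$. The variance is $O(\Lambda')$, because
$x\log^2x\le c_\kappa(x\log x-x+1)$ on $[0,\kappa]$ for a constant $c_\kappa$.
By Chebyshev's inequality, $\Sigma\ge\tau$ with probability $1-o(1)$.
Data processing yields
\[
 D_j\ge(1-o(1))\log\frac1{\mu+2e^{-\tau}}-\log2\ge(1-o(1))\min\{L,\tau\}.
\]
But $D_j\le\theta L$ by Lemma~\ref{lem:derivative} and \eqref{eq:minimal}.
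So the minimum is $\tau$, and \eqref{eq:gain} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $M>1$, $0<\theta<1-\eps$ and $\delta>0$.

\emph{Step 1: discarding large pools.}
Let $\rho_0/M\le\rho\le M\rho_0$. A pool with $q_i>Q/\rho_0$ is negative with
probability at most $e^{-(1-z)Q/M}$. For every other pool,
$\Prob(Y_i\ne\tY_i)\le q_i\mu^2=o(1)$.
From now on, $\tY$ consists only of the pools with $q_i\le Q/\rho_0$, and we apply
the lemmas to this submatrix, keeping $\rho_0$ and $L$. Condition \eqref{eq:sparse}
is inherited. If the constant $Q$ is large enough, then eventually
\begin{equation}\label{eq:transfer}
 H(Y\mid\tY)\le\delta t ,
\end{equation}
where $Y$ is still the full vector of results in the original model.

\emph{Step 2: almost all reliable items lie in $U_\mu$.}
An $\eps$-reliable item has $\Prob(Z_j=1)\le\rho/(1-\eps)$. Hence, in the same range
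of $\rho$,
\[
 I(X_j;Y)\ge\rho\,d\bigl(\sens_j\|\Prob(Z_j=1)\bigr)\ge(1-\eps-o(1))\mu L .
\]
Let $S$ be the set of $\eps$-reliable items outside $U_\mu$.
By \eqref{eq:minimal}, \eqref{eq:transfer} and the independence of the items,
\[
 \theta L\mu|S|\ge I(N_S;Y\mid N_{U_\mu})-\delta t\ge(1-\eps-o(1))\mu L|S|-\delta t .
\]
In view of \eqref{eq:scale}, this gives
\begin{equation}\label{eq:cov}
 \cov_\eps(\rho)\le\frac{|U_\mu|}n+\frac{\delta M}{1-\eps-\theta}+o(1).
\end{equation}

\emph{Step 3: the size of $U_\mu$.}
Insert Lemma~\ref{lem:local} into \eqref{eq:derivative} and compare with
\eqref{eq:psider}. For $\mu\le2M\rho_0$ we obtain
\begin{equation}\label{eq:key}
 (\partial_\mu\mathcal I)(U_\mu,\mu)\ge\sum_iq_i\Bigl(
 (\partial_\lambda\psi)(q_i\mu,\alpha_i(\mu))-e_\eta(q_i\mu)-o(1)\Bigr)-n\sqrt L ,
\end{equation}
where the sum is over the retained non-empty pools and
\[
 e_\eta(\lambda)=\sum_{l\ge1}\beta_l\,
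 \frac{1-(1-2\eta)(1-\eta)^l}{1+\lambda l(1-z)} .
\]
Here we bounded $\alpha(\Delta-(1-2\eta)\Delta_\eta)$ using \eqref{eq:series} and
the inequality $\alpha e^{-\alpha y}\le1/(1+y)$ for $\alpha\in[0,1]$, $y\ge0$.
Since $\sum_ll^{-2}\log l<\infty$, dominated convergence lets us fix $\eta$ with
$\int_0^{2MQ}e_\eta\le\delta$.

Let $\bar\mu=-\log(1-M\rho_0)\le2M\rho_0$. By Lemma~\ref{lem:nested}, the interval
$(0,\bar\mu]$ splits into finitely many pieces on which $U_\mu$ is constant, and each
$\alpha_i$ is a non-decreasing step function. The function $V$ is continuous, and
inside each piece
\[
 V'(\mu)=(\partial_\mu\mathcal I)(U_\mu,\mu)+\theta L|U_\mu| .
\]
Moreover, $0\le V(\mu)\le\mathcal I(\emptyset,\mu)\le\sum_ic(q_i\mu)$, because the
pools are independent given $N$. We integrate and use \eqref{eq:key}.
Since $q_i\bar\mu\le2MQ$ and $n\sqrt L\,\bar\mu=o(t)$, the result is
\[
 \theta L\int_0^{\bar\mu}|U_\mu|\,d\mu\le\sum_i\Bigl(c(q_i\bar\mu)
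 -\int_0^{q_i\bar\mu}(\partial_\lambda\psi)\bigl(\lambda,\alpha_i(\lambda/q_i)\bigr)\,d\lambda\Bigr)
 +(\delta+o(1))t .
\]
By \eqref{eq:Gamma2}, each summand is at most $\Gamma$.

Combining this with \eqref{eq:cov}, \eqref{eq:scale} and $d\rho\le d\mu$, we get
\[
 \limsup\int_0^M\cov_\eps(x\rho_0)\,dx
 \le\frac1M+\frac{\Gamma+\delta}\theta+\frac{\delta M^2}{1-\eps-\theta}.
\]
Let $\delta\to0$ and then $\theta\to1-\eps$. The left side is non-decreasing in $M$,
so the term $1/M$ can be dropped. The statement on attainable curves follows from
Fatou's lemma.
\end{proof}

\section{Construction of tiered pooling matrices}\label{sec:matrices}

In this section we prove parts (b) and (c) of Theorem~\ref{thm:main}.
The items are divided into tiers which share their pools, and the tiers are decoded
one after another, starting with the best protected one. Within a tier we use
spatial coupling, as in \cite{CGHL21,CHH24}.

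\begin{proposition}\label{prop:tiers}
Let $(\lambda_v)$ and $(\alpha_v)$ be as in \eqref{eq:Gamma}, let $I_v$ be the
$v$-th summand there, and let $\delta\in(0,1)$. There are $\eta>0$ and
$\nu_v\ge(1-\delta)I_v/\lambda_v$ with the following property. For every large
integer $q$, there is a matrix satisfying {\rm(M3)} whose items form $k$ tiers of
sizes $n_v\sim\nu_v\,tq/\log q$, such that every item of tier $v$ is
$\eps_q$-reliable whenever $q^{-1-\eta/2}\le\rho\le\lambda_v/q$.
Here $\eps_q\to0$ as $q\to\infty$.
\end{proposition}

\begin{proof}
We use a small constant $\eta$ and large constants $g$ and $R$. For $1\le a\le g$, put
$\alpha_{v,a}=\alpha_{v-1}+\frac ag(\alpha_v-\alpha_{v-1})$, and let
\begin{gather*}
 \Lambda_v=\sum_{a=1}^g\Delta_\eta\bigl((1-\alpha_{v,a})\lambda_v,\alpha_{v,a}\lambda_v\bigr),\\
 m_v=\Bigl\lceil\frac{(1+3\eta)\log q}{\Lambda_v}\Bigr\rceil,\qquad
 r_v=\Bigl\lfloor\frac{(\alpha_v-\alpha_{v-1})q}g\Bigr\rfloor .
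\end{gather*}

\emph{The matrix.}
There are $T=\prod_vm_v$ pools at each of the positions $1,\dots,R+g-1$.
Tier $v$ consists of the classes $(v,y)$, $1\le y\le R$, with $Tr_v/m_v$ items each.
Join class $(v,y)$ to each of the positions $y,\dots,y+g-1$ by a bipartite multigraph
in which items have degree $m_v$ and pools have degree $r_v$.
Every finite multigraph has finite covers of arbitrarily large girth, since free
groups are residually finite. Let $A$ be the incidence matrix of a cover with girth
greater than $4kR$, with the same number of sheets over each component.
It has the same degrees and proportions, and it satisfies (M3). We have
\[
 \frac{n_v\log q}{tq}\longrightarrow\nu_v:=\frac R{R+g-1}\cdot
 \frac{(\alpha_v-\alpha_{v-1})\Lambda_v}{(1+3\eta)g}.
\]
Let $R\to\infty$, then $g\to\infty$, then $\eta\to0$. By \eqref{eq:psider} and
monotone convergence, $\nu_v$ tends to
$\lambda_v^{-1}\int_{\alpha_{v-1}}^{\alpha_v}J(\lambda_v,\alpha)\,d\alpha=I_v/\lambda_v$.
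We fix the constants so that $\nu_v\ge(1-\delta)I_v/\lambda_v$.

\emph{The decoder.}
First turn each pool positive with probability $\eta$. Then process the classes
by decreasing $v$, and within a tier by increasing $y$.
For an item $j$ and a pool $i\in B_j$, let $K_i$ be the number of items of earlier
classes in $\Pi_i$ that were declared positive. Let $n_i'$ be the number of items of
$\Pi_i\setminus\{j\}$ that are not in earlier classes. Put
$P_i=b_\eta z^{K_i}(1-(1-z)\rho)^{n_i'}$ and define $\xi_i$ and $\Sigma$ by
\eqref{eq:score}. Declare $Z_j=1$ if $\Sigma\ge(1+\eta)\log q$.

\emph{The errors.}
We show by induction over the $kR$ classes that there is $\sigma>0$ such that items
of the current class $(v,y)$ satisfy
\begin{equation}\label{eq:errors}
 \Prob(Z_j=0\mid X_j=1)\le q^{-\sigma},\qquad
 \Prob(Z_j=1\mid X_j=0)\le2q^{-1-\eta}
\end{equation}
for large $q$ and all $\rho\le\lambda_v/q$. This implies the proposition, since the
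Type~I error is then $O(q^{-1-\eta}/\rho)$.

Call a pool $i\in B_j$ \emph{spoiled} if it contains a wrongly decoded item of an
earlier class. Earlier classes have $v'\ge v$ and so $\lambda_{v'}\ge\lambda_v$.
By induction and a union bound over at most $q$ items, a pool is spoiled with
probability $O(q^{-\sigma'})$ for some $\sigma'>0$. The same holds given $X_j=0$.

The ball of radius $2kR$ around $j$ in the incidence graph is a tree.
Decisions on earlier classes never use $Z_j$. So $\xi_i$ and the event that $i$ is
spoiled depend only on $X_j$ and on the states and noise in the branch starting with
pool $i$. In particular, the $\xi_i$ are independent given $X_j$.
Within a branch, $X_j$ affects only the result of pool $i$. Changing $X_j$ from $0$
to $1$ multiplies the conditional probability of each value of this result by at most
$\kappa=1/\eta$. Thus a pool is also spoiled with probability $O(q^{-\sigma'})$
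given $X_j=1$.

Let $\xi_i^*$ be defined like $\xi_i$, but with the true states of the earlier items.
It equals $\xi_i$ unless $i$ is spoiled. Given $X_j=0$, it has mean one, so
$\E[\xi_i\mid X_j=0]\le1+O(q^{-\sigma'})$. As $|B_j|=gm_v=O(\log q)$, independence
gives $\E[e^\Sigma\mid X_j=0]\le2$. Markov's inequality yields the second bound in
\eqref{eq:errors}.

Now condition on $X_j=1$. A pool of $j$ at position $y+a-1$ contains at most
$(1-\alpha_{v,a})q$ items of earlier classes and at most $\alpha_{v,a}q$ other items.
Therefore the mean of $\log\xi_i^*$ is at least
\[
 \sum_{l\ge1}\beta_lb_\eta^l\bigl(1-(1-z^l)\rho\bigr)^{(1-\alpha_{v,a})q}
 \bigl(1-(1-z)\rho\bigr)^{l\alpha_{v,a}q}.
\]
This expression decreases in $\rho$, and at $\rho=\lambda_v/q$ it converges to the
$a$-th summand of $\Lambda_v$. So $\sum_i\log\xi_i^*$ has mean at least
$(1+2\eta)\log q$ for large $q$. Its $O(\log q)$ terms are independent and almost
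surely bounded by a constant; if $z=0$, none of these pools is negative.
By Hoeffding's inequality, the sum falls below $(1+\eta)\log q$ with probability
$q^{-\Omega(1)}$. The probability that some pool of $j$ is spoiled is also
$q^{-\Omega(1)}$. This proves the first bound in \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
(b) Choose the parameters of Proposition~\ref{prop:tiers} so that
$(1-\delta)\sum_vI_v>\Gamma'$, and put $\nu=\sum_v\nu_v$.
Then $t/n\sim\log q/(\nu q)$, whence $\rho_0\sim1/(\nu q)$. The matrices attain
\[
 s(x)=\sum_v\frac{\nu_v}\nu\,\mathbf 1_{\{x<\nu\lambda_v\}},
\]
which has area $\sum_v\nu_v\lambda_v>\Gamma'$.

(c) For integers $k\ge2$, let
\[
 s_k(x)=(1-1/k)\,s(\lceil kx\rceil/k)\,\mathbf 1_{\{x\le k\}} .
\]
Then $s_k\to s$ pointwise by right-continuity. We can write $s_k$ as a finite sum
$\sum_af_a\mathbf 1_{(0,x_a]}$ with $f_a>0$, $\sum_af_a<1$ and
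$\sum_af_ax_a<(1-\delta)C$ for some $\delta>0$.

Apply Proposition~\ref{prop:tiers} with a single tier and with a maximiser
$\lambda^*$ of $c$. For a small number $\rho_*$, the matrix with
$q=\lfloor\lambda^*/(x_a\rho_*)\rfloor$ uses at most
\[
 (1+o(1))\,\frac{x_a\,h(\rho_*)}{(1-\delta)C}
\]
pools per item, as $\rho_*\to0$. Take $n$ very large. For each $a$, test a separate
group of $(f_a-o(1))n$ items with disjoint copies of this matrix, and leave the
remaining items untested. This uses fewer than $nh(\rho_*)$ pools.
Add empty pools until $t=\lfloor nh(\rho_*)\rfloor$, so that $\rho_0\le\rho_*$ and
$\rho_0\sim\rho_*$.

If $\rho_*$ is small enough, the resulting matrix $A_k$ satisfies (M3), has
$t/n\le1/k$, and has $\cov_{1/k}(x\rho_0)\ge s_k(x)-1/k$ for all $x\in[1/k,k]$.
The sequence $(A_k)$ attains $s$.
\end{proof}

\end{document}
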